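\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\X}{\mathfrak X}
\newcommand{\Fock}{\mathfrak F}
\newcommand{\cl}{\mathfrak c}
\newcommand{\NN}{\mathcal N}
\newcommand{\Net}{\mathfrak N}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\title[Neural networks on non-compact sets]{Neural networks on non-compact sets:\\ an infinite depth hierarchy}
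\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On compact sets of inputs, one hidden layer suffices to approximate every continuous function, even in infinite dimension. We show that this breaks down on the unit ball of an infinite-dimensional Hilbert space. We consider networks whose hidden layers are arbitrary $L^2$ spaces, whose weights are arbitrary bounded operators, and whose activations are Lipschitz and act pointwise. First, depth gives a strict hierarchy: for every $L$ we exhibit a scalar ReLU network with $L+1$ hidden layers at positive uniform distance from all networks with $L$ hidden layers. Second, no depth gives universality: there is an explicit continuous cubic form which no network approximates better than the zero function, although one hidden layer approximates all polynomials of degree two. By contrast, in the architecture of Benth, Detering and Galimberti, where the activation need not act pointwise, a single neuron with a suitable activation approximates every uniformly continuous function on the ball. Both lower bounds come from an invariance principle for a group of orthogonal operators on Gaussian space.
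\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The universal approximation theorem \cite{Cyb,Hor,LLPS} says that, if $\sigma:\R\to\R$ is continuous and not a polynomial, then linear combinations of the neurons $x\mapsto\sigma(a^\top x+b)$ are dense in $C(\R^d)$ for uniform convergence on compact sets. Additional layers may therefore lower the cost of an approximation, but they do not change which functions can be approximated.

The same holds in infinite dimension as long as the inputs stay in a compact set. Benth, Detering and Galimberti \cite{BDG} proved it for neurons with operator weights, which on $V=\ell^2(\N)$ read
\begin{equation}\label{eq:neuron}
x\mapsto\langle\phi,\sigma(Ax+b)\rangle,\qquad \phi\in V',\ A\in\mathcal L(V),\ b\in V,
\end{equation}
with $\sigma:V\to V$. Galimberti \cite{Gal} carried the theorem over to all quasi-Polish input spaces and showed that, on compact sets, the weights can be truncated to finite matrices. He also proved an obstruction result: among Tychonoff spaces, only the quasi-Polish ones carry a universal architecture depending continuously on finitely many parameters.

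Bounded sets of functional data need not be relatively compact, so it is natural to ask for uniform approximation on the unit ball $B$ of $V$. The uniformly continuous functions on $B$ form a non-separable space, and the argument behind Galimberti's obstruction rules out architectures with finitely many parameters. It does not rule out the untruncated networks, since $\mathcal L(V)$ is non-separable too. These networks can indeed do more than their truncations. For instance, if $\Gamma:V\to L^2[0,1]$ is a linear isometry onto a space of centred Gaussian variables, then
\[
\abs{x}=\sqrt{2\pi}\int_0^1(\Gamma x)_+ ,
\]
so the norm is a ReLU network with one hidden layer. Two questions arise. Does one hidden layer still do everything that many layers do? And are infinite-dimensional networks universal on $B$?

We answer both questions negatively for activations which act pointwise, as ReLU does in a neural operator. We call such networks \emph{local} (Definition \ref{def:net}). Their width may be infinite, their weights are arbitrary bounded operators, and every neuron may have its own activation. Let $\Net_L$ be the space of scalar local networks with $L$ hidden layers, and let $\overline{\Net_L}$ be its closure for uniform convergence on $B$. Our results are the following.

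\begin{enumerate}
\item[i)] \emph{Every additional layer enlarges the closure} (Theorem \ref{thm:depth}):
\[
\overline{\Net_1}\subsetneq\overline{\Net_2}\subsetneq\overline{\Net_3}\subsetneq\cdots .
\]
The separating functions are explicit ReLU networks without biases.

\item[ii)] \emph{All depths together miss a polynomial of degree three} (Theorem \ref{thm:cubic}). The polynomial is the cubic form of Clifford multiplication, and degree three is the least possible. It follows that the exterior product, a bounded bilinear map, cannot be approximated either, and that local networks are universal on the ball of a normed space only when the space is finite-dimensional.

\item[iii)] \emph{Locality is the cause} (Proposition \ref{prop:nonlocal}). There is a Lipschitz activation $\sigma:V\to V$, satisfying the hypotheses of \cite{Gal}, for which the single neurons \eqref{eq:neuron} are dense among the uniformly continuous functions on $B$.
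\end{enumerate}

The two lower bounds share one idea. We find random inputs $X$ and $X'$ which the target tells apart, and an orthogonal operator $\Theta$ on the $L^2$ space of the underlying probability space with $\Theta1=1$ and $\Theta X=X'$. If $\Theta$ came from a measure preserving transformation, it would commute with all functions and $X,X'$ would have the same law. Our $\Theta$ does not. However, it commutes exactly with linear maps, and approximately with Lipschitz functions of a bounded number of variables. A local network is built from these two operations only, so it has almost the same mean at $X$ and at $X'$. In ii) the approximate commutation holds at all depths. In i) it holds until the network reaches a hidden orthonormal basis, which takes $L+1$ layers.

\subsection{Related literature and comparison with other results}

Universality on compact sets of infinite-dimensional inputs goes back to \cite{CC,Sti}. For infinite-dimensional hidden layers see \cite{GS,Kov,BDG,Gal}. The global theorems of \cite{CST} use weights with compact sublevel sets, and on $B$ they apply to the weak topology.

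Some obstructions beyond compactness are known. Schwab, Westermann and Zech \cite[Proposition 6.1]{SWZ} observe that architectures with a finite-rank linear encoder cannot approximate the identity on a bounded set with non-compact closure. De Feo \cite{dF} shows that separably parametrized architectures cannot approximate derivatives in operator norm. In both cases the counterexamples are linear maps, which our networks represent exactly. In classical approximation theory, Nemirovskii and Semenov \cite{NS} proved that polynomials are not dense among the uniformly continuous functions on $B$. Our result ii) shows that local networks do not even reach the polynomials.

In finite dimension, depth separation is a matter of cost. Lower bounds on the width were proved in \cite{ES,Tel}, and Safran \cite{Saf} recently obtained an exponential depth hierarchy for ReLU networks. At infinite width, \cite{OWSS,POWSS} separate one hidden layer from two, with the sum of the squared weights as cost. Operator norms are a much weaker constraint: already for one hidden layer they do not bound the capacity independently of the width \cite{VSS}. To our knowledge, Theorem \ref{thm:depth} is the first separation of all consecutive depths at infinite width. Its finite-dimensional form (Remark \ref{rmk:finite}) claims no superpolynomial rate, so the barriers of \cite{VS} do not apply.

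Our proofs borrow several ideas. Lemma \ref{lem:commute}(b) is a variant of the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO}. Part (a) reflects the fact that Gaussian polynomials with small contractions behave like new Gaussian variables \cite{NP,DS}. The generator of $\Theta$ is a trilinear Hamiltonian of the kind used in quantum optics \cite{WB}. Random signs followed by a Hadamard matrix flatten vectors, as in \cite{AC}. Alternating products of such matrices define the Forrelation problem \cite{AA}, which was used in \cite{GSTW} to separate rounds of quantum queries.

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and recalls the tools we need. Section \ref{sec:arch} defines local networks. Section \ref{sec:main} contains the invariance principle and the two lower bounds. Section \ref{sec:nonlocal} shows that locality cannot be dropped.

\section{Preliminaries}\label{sec:prelim}

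\subsection{Notation and conventions}
\begin{itemize}
\item Scalars are real, $V=\ell^2(\N)$ has canonical basis $(e_j)$, and $t_+=\max\{t,0\}$ is the ReLU.
\item $B_\X$ is the closed unit ball of a normed space $\X$. The norm of a vector in a Hilbert space is written $\abs{\cdot}$.
\item For a random vector $z$ we write $\norm{z}_p=(\E\abs{z}^p)^{1/p}$ and $\norm{z}=\norm{z}_2$.
\item A bounded operator on scalar square-integrable random variables acts on Hilbert space valued ones coordinate by coordinate. This extension has the same norm and commutes with bounded operators acting on the values.
\end{itemize}

\subsection{A primer on degree and energy}

We refer to \cite{OD} for the following facts. Consider finitely many independent variables, each a standard Gaussian or a uniform sign. Products of Hermite polynomials in the Gaussians and of distinct signs form an orthogonal basis of $L^2$. Grouping them by total degree, we write a square-integrable function with values in a Hilbert space as $z=\sum_{j\ge0}z^{=j}$. We set
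\[
\Pi_kz=\sum_{j\le k}z^{=j},\qquad \En(z)=\sum_{j}j\norm{z^{=j}}^2 ,
\]
and call $\En(z)$ the \emph{energy} of $z$. Clearly
\begin{equation}\label{eq:energy}
\norm{z-\E z}^2\le\En(z),\qquad \norm{z-\Pi_kz}^2\le\frac{\En(z)}{k},\qquad \En(\Pi_kz)\le\min\{\En(z),k\norm{z}^2\}.
\end{equation}

For a sign variable $s$, let $D_s$ delete the factor $s$ from the basis elements containing it and annihilate the others. Thus $D_sz=s(z-z')/2$, where $z'$ is $z$ evaluated with $s$ flipped. The operator $D_s$ is a contraction, and multiplication by $s$ equals $D_s+D_s^*$. If $\nabla$ is the gradient in the Gaussian variables, then
\[
\En(z)=\norm{\nabla z}^2+\sum_s\norm{D_sz}^2 .
\]
Also $\En(z)=\sup_{t>0}(2t)^{-1}\E\abs{z(\xi)-z(\xi_t)}^2$, where $\xi$ and $\xi_t$ are $e^{-t}$-correlated copies of the variables. Hence, for a Lipschitz map $\Psi$ between Hilbert spaces,
\begin{equation}\label{eq:markov}
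\En(\Psi(z))\le\operatorname{Lip}(\Psi)^2\,\En(z).
\end{equation}
Finally, a polynomial $P$ of degree at most $k$ satisfies the hypercontractive inequality
\begin{equation}\label{eq:hyper}
\norm{P}_4\le3^{k/2}\norm{P}.
\end{equation}
The Hilbert space valued case follows from the scalar one by Minkowski's inequality.

\subsection{Infinite-dimensional neural networks}\label{subsec:sep}

Following \cite{BDG,Gal}, a map $\sigma:V\to V$ has the \emph{separating property} if there are $0\ne\psi\in V'$ and $u_+,u_-,u_0\in V$ as follows. One of $u_+,u_-$ lies outside the span of the other two vectors, and, as $\lambda\to\infty$, $\sigma(\lambda x)$ tends to $u_+$, $u_-$ or $u_0$ according as $\psi(x)$ is positive, negative or zero. If moreover $\sigma$ is continuous with bounded range, then finite sums of the neurons \eqref{eq:neuron} are dense in $C(V)$ for uniform convergence on compact sets. We will use this notion only in Section \ref{sec:nonlocal}.

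\section{Local neural network architectures}\label{sec:arch}

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $c\in\N$. A \textbf{local activation} with $c$ channels is a map of $L^2(\Omega;\R^c)$ into itself of the form
\[
\bs(z)(\omega)=\sigma(\omega,z(\omega)).
\]
Here $\sigma:\Omega\times\R^c\to\R^c$ is measurable, $\sigma(\cdot,0)$ is square-integrable, and each $\sigma(\omega,\cdot)$ is $1$-Lipschitz. Any other common Lipschitz constant can be absorbed into the next weight.

\begin{definition}\label{def:net}
Let $\X$ be a normed space and $E$ a Hilbert space. A \textbf{local network} of depth $L$ is a map $\NN:\X\to E$ given by
\[
h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\quad h_l=\bs_l(z_l)\quad(1\le l\le L),\qquad \NN(x)=W_{L+1}h_L+b_{L+1},
\]
where $\bs_l$ is a local activation on a space $L^2(\Omega_l;\R^c)$, the weights $W_l$ are bounded linear operators, and the biases $b_l$ are vectors. For $E=\R$ we denote the set of these maps by $\Net_L(\X)$, and we put $\Net(\X)=\bigcup_L\Net_L(\X)$.
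\end{definition}

The measure spaces, the number of channels, the activations and the norms of the weights may all depend on the network. The sets $\Net_L(\X)$ are vector spaces and increase with $L$. The definition covers finite networks of any width, neural operators with Lipschitz pointwise activations, and activations acting on groups of bounded size, such as GroupSort \cite{ALG}. Since $\sigma(\omega,\cdot)$ may be the identity on a part of $\Omega_l$, it also covers skip connections between layers.

\begin{remark}
For scalar networks on a Hilbert space, taking all hidden layers in $L^p$, for a fixed $1\le p<\infty$, gives no new functions. By Maurey's theorem \cite[Chapter 7]{AK}, a bounded operator from a Hilbert space to $L^p(\mu)$, $1\le p<2$, is bounded into a weighted $L^2$ space which embeds continuously in $L^p(\mu)$. Apply this from the first layer to the last, adjoining $b_l$ and $\sigma_l(\cdot,0)$ to the range of $W_l$. For $p>2$, apply the dual statement from the last layer to the first. In both cases one obtains a local network of the same depth.
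\end{remark}

One hidden layer already handles degree two.

\begin{proposition}\label{prop:quadratic}
Every continuous polynomial of degree at most two on a separable Hilbert space $H$ is a limit, uniformly on bounded sets, of ReLU networks of depth one.
\end{proposition}
\begin{proof}
Affine functions are represented exactly, because $t=t_+-(-t)_+$. By the spectral theorem a continuous quadratic form equals $\abs{Ax}^2-\abs{A'x}^2$ with $A,A'$ bounded, so it suffices to treat $\abs{x}^2$. Let $\Gamma:H\to L^2[0,1]$ be a linear isometry onto a space of centred Gaussian variables. We have
\[
0\le t^2-2\int_0^K(\abs{t}-b)_+\,db=(\abs{t}-K)_+^2\le\frac{t^4}{16K^2}.
\]
Since $\Gamma x$ is symmetric, the network $4\int_0^K\int_0^1(\Gamma x(\omega)-b)_+\,d\omega\,db$ differs from $\abs{x}^2$ by at most $3\abs{x}^4/(16K^2)$.
\end{proof}

\section{Main results}\label{sec:main}

We will evaluate networks at a random input $X$. The pre-activation $z_l=z_l(X)$ is then a random element of $L^2(\Omega_l;\R^c)$. By Fubini's theorem it is also a family $(z_l^\omega)_{\omega\in\Omega_l}$ of $\R^c$-valued random variables. If all weights have norm at most $\Lambda$, then \eqref{eq:markov} gives
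\begin{equation}\label{eq:total}
\int_{\Omega_l}\En(z_l^\omega)\,d\mu_l(\omega)=\En(z_l)\le\Lambda^{2l}\En(X).
\end{equation}
We will prove quadratic inequalities for a single $\R^c$-valued variable $z$ and a $1$-Lipschitz map $\sigma:\R^c\to\R^c$, and integrate them in $\omega$. This is why the width plays no role.

These inequalities are trivial for constant $z$. They are unchanged when constants are added to $z$ or $\sigma(z)$, and when $(z,\sigma)$ is replaced by $(z/\lambda,\sigma(\lambda\,\cdot)/\lambda)$. In proving them we may therefore assume
\begin{equation}\label{eq:normal}
\En(z)=1,\qquad\E z=0,\qquad\sigma(0)=0,
\end{equation}
so that $\norm{\sigma(z)}\le\norm{z}\le1$. Given $k\in\N$, we put $P=\Pi_kz$. We let $\tilde\sigma$ be the convolution of $\sigma$ with a fixed smooth probability density supported in the ball of radius $k^{-1/2}$. It is $1$-Lipschitz, its derivatives of each positive order are bounded in terms of $k$ and $c$, and
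\begin{equation}\label{eq:regular}
\norm{z-P}\le k^{-1/2},\qquad \sup\abs{\sigma-\tilde\sigma}\le k^{-1/2}.
\end{equation}
The letter $C$ denotes constants which may depend on $c$, $L$, $\varepsilon$ and the degrees $k,K$. They never depend on the number of variables, on $z$ or on $\sigma$.

\subsection{An invariance principle}

Let $u,v,w$ be independent standard Gaussian vectors in $\R^{d_1},\R^{d_2},\R^{d_3}$. A trilinear form $T(u,v,w)=\sum T_{ijm}u_iv_jw_m$ is \emph{normalized} if
\[
\sum_{i,j}T_{ijm}T_{ijm'}=\delta_{mm'} .
\]
We write $\norm{T}_{\rm op}$ for its supremum over unit vectors. Define
\[
Q_m=\sum_{i,j}T_{ijm}u_iv_j,\qquad
\Delta_m=\sum_{i,j}T_{ijm}\partial_{u_i}\partial_{v_j},\qquad
S=\sum_m\left(\Delta_m^*\partial_{w_m}-\partial_{w_m}^*\Delta_m\right).
\]
Adjoints refer to the Gaussian measure, so that $\partial_x^*=x-\partial_x$.

Give a Hermite basis element the \emph{grade} $\deg_u+\deg_v+2\deg_w$. The operator $S$ preserves the grade and is skew-symmetric on the finite-dimensional space of each grade. Hence $\Theta_t=e^{tS}$ is a group of orthogonal operators on $L^2$. It maps polynomials of degree at most $k$ to polynomials of degree at most $2k$. The operator $S$ annihilates $1$, $u_i$ and $v_j$, and for normalized $T$ we have $Sw_m=Q_m$ and $SQ_m=-w_m$. Therefore
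\begin{equation}\label{eq:action}
\Theta_t1=1,\qquad\Theta_tu=u,\qquad\Theta_tv=v,\qquad\Theta_{\pm\pi/2}\,w=\pm Q .
\end{equation}
In particular $\Theta_t$ preserves expectations. The next identity measures how far it is from preserving laws.

\begin{lemma}\label{lem:identity}
Let $Y=(Y_\alpha)$ be a finite tuple of polynomials and $Y^t=\Theta_tY$. Let $G$ be a smooth function which, together with its partial derivatives $G_\alpha,G_{\alpha\beta},\dots$, has polynomial growth. Then
\[
\frac{d}{dt}\E\,G(Y^t)=\sum_{\alpha,\beta,\gamma}\E\left[G_{\alpha\beta\gamma}(Y^t)\,T(\nabla_uY^t_\alpha,\nabla_vY^t_\beta,\nabla_wY^t_\gamma)\right].
\]
\end{lemma}
\begin{proof}
We omit the superscript $t$. The derivative is $\sum_\gamma\E[G_\gamma(Y)\,SY_\gamma]$. By Gaussian integration by parts it equals
\[
\sum_{\gamma,m}\E\left[\Delta_m(G_\gamma(Y))\,\partial_{w_m}Y_\gamma-\partial_{w_m}(G_\gamma(Y))\,\Delta_mY_\gamma\right].
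\]
The chain rule gives $\partial_{w_m}(G_\gamma(Y))=\sum_\beta G_{\beta\gamma}(Y)\partial_{w_m}Y_\beta$ and
\[
\Delta_m(G_\gamma(Y))=\sum_\beta G_{\beta\gamma}(Y)\Delta_mY_\beta+\sum_{\alpha,\beta}G_{\alpha\beta\gamma}(Y)\sum_{i,j}T_{ijm}\,\partial_{u_i}Y_\alpha\,\partial_{v_j}Y_\beta .
\]
The terms containing $G_{\beta\gamma}$ cancel, since $G_{\beta\gamma}=G_{\gamma\beta}$. The remaining terms give the formula.
\end{proof}

For a function $z$ of $w$, the \emph{influence} of $w_i$ is
\[
I_i(z)=\norm{z-\E_{w_i}z}^2=\tfrac12\E\abs{z(w)-z(w^{(i)})}^2,
\]
where $w^{(i)}$ is $w$ with its $i$-th coordinate resampled. Neither $\Pi_k$ nor composition with a $1$-Lipschitz map increases it. For a polynomial of degree at most $k$, the Hermite expansion gives $I_i(z)\le\norm{\partial_{w_i}z}^2\le kI_i(z)$.

\begin{lemma}\label{lem:commute}
For every $\varepsilon>0$ and $c\in\N$ there is $C$ with the following property. Let $T$ be normalized and $\Theta=\Theta_{\pm\pi/2}$. Let $z$ be $\R^c$-valued with finite energy, and let $\sigma:\R^c\to\R^c$ be $1$-Lipschitz.
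\begin{enumerate}
\item[(a)] We have $\norm{\sigma(\Theta z)-\Theta\sigma(z)}^2\le(\varepsilon+C\norm{T}_{\rm op})\En(z)$.
\item[(b)] If $T(u,v,w)=\sum_iu_iv_iw_i$ and $z$ depends only on $w$, then
\[
\norm{\sigma(\Theta z)-\Theta\sigma(z)}^2\le\varepsilon\En(z)+C\max_iI_i(z).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Assume \eqref{eq:normal} and fix an integer $k\ge72/\varepsilon$. Put $P'=\Pi_k\sigma(z)$, so that $\norm{\sigma(z)-P'}\le k^{-1/2}$ by \eqref{eq:energy} and \eqref{eq:markov}. Set
\[
Y=(P,P'),\qquad G(y,y')=\abs{\tilde\sigma(y)-y'}^2 .
\]
From \eqref{eq:regular} and the orthogonality of $\Theta$ we get
\[
\E\,G(Y)\le\frac9k,\qquad
\norm{\sigma(\Theta z)-\Theta\sigma(z)}\le\frac3{\sqrt k}+\left(\E\,G(\Theta Y)\right)^{1/2}.
\]
The third derivatives of $G$ are bounded by $C(1+\abs{y}+\abs{y'})$. The polynomial $Y^t$ has degree at most $2k$ and norm at most $\sqrt2$. So $\norm{Y^t}_4\le C$ and $\norm{\nabla Y^t}_4\le C$, by \eqref{eq:energy} and \eqref{eq:hyper}. Lemma \ref{lem:identity} and H\"older's inequality now give
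\begin{equation}\label{eq:tau}
\norm{\sigma(\Theta z)-\Theta\sigma(z)}^2\le\frac{36}k+C\tau,\qquad
\tau=\sup_{t,\alpha,\beta,\gamma}\norm{T(\nabla_uY^t_\alpha,\nabla_vY^t_\beta,\nabla_wY^t_\gamma)}_{4/3}.
\end{equation}
Since $\tau\le\norm{T}_{\rm op}\sup_t\norm{\nabla Y^t}_4^3$, part (a) follows.

In case (b), $S$ preserves $\deg_{u_i}+\deg_{v_i}+2\deg_{w_i}$ for each $i$ separately. Hence
\[
\nu_i=\norm{\partial_{u_i}Y^t}^2+\norm{\partial_{v_i}Y^t}^2+2\norm{\partial_{w_i}Y^t}^2
\]
does not depend on $t$. At $t=0$ we find $\nu_i\le2kI_i(Y)\le4kI_i(z)$ and $\sum_i\nu_i=2\En(Y)\le4$. By H\"older's inequality and \eqref{eq:hyper},
\[
\tau\le\sup_t\sum_i\norm{\partial_{u_i}Y^t}_4\norm{\partial_{v_i}Y^t}_4\norm{\partial_{w_i}Y^t}_4\le C\sum_i\nu_i^{3/2}\le C\max_iI_i(z)^{1/2}.
\]
Thus the term $C\tau$ in \eqref{eq:tau} is at most $\varepsilon/2+C\max_iI_i(z)$, with a larger $C$.
\end{proof}

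We now pass from neurons to networks.

\begin{lemma}\label{lem:propagate}
Let $\Theta$ be an orthogonal operator on the $L^2$ space of a probability space, with $\Theta1=1$. Let $X$ be a square-integrable random vector in a Hilbert space $H$. If $\NN\in\Net_L(H)$ has weights of norm at most $\Lambda$ and $z_l=z_l(X)$, then
\[
\abs{\E\,\NN(\Theta X)-\E\,\NN(X)}\le\sum_{l=1}^L\Lambda^{L+1-l}\norm{\bs_l(\Theta z_l)-\Theta\bs_l(z_l)}.
\]
\end{lemma}
\begin{proof}
Put $\delta_l=\norm{h_l(\Theta X)-\Theta h_l(X)}$, so that $\delta_0=0$. Since $\Theta$ commutes with the weights and fixes the biases, $\norm{z_l(\Theta X)-\Theta z_l}\le\Lambda\delta_{l-1}$. As $\bs_l$ is $1$-Lipschitz,
\[
\delta_l\le\Lambda\delta_{l-1}+\norm{\bs_l(\Theta z_l)-\Theta\bs_l(z_l)}.
\]
Finally $\Theta$ preserves expectations, so the left-hand side of the claim is at most $\Lambda\delta_L$.
\end{proof}

\subsection{A cubic form which no network approximates}

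For a normalized form $T$, consider the two random inputs
\[
X_\pm=\left(\frac{u}{\sqrt{d_1}},\frac{v}{\sqrt{d_2}},\pm\frac{Q}{\sqrt{d_3}}\right).
\]

\begin{proposition}\label{prop:blind}
Fix $L$, $c$ and $\Lambda$. As $\norm{T}_{\rm op}\to0$,
\[
\E\,\NN(X_+)-\E\,\NN(X_-)\to0,
\]
uniformly over the dimensions $d_1,d_2,d_3$ and over all scalar local networks of depth $L$ with $c$ channels and weights of norm at most $\Lambda$.
\end{proposition}
\begin{proof}
Let $X=(u/\sqrt{d_1},v/\sqrt{d_2},w/\sqrt{d_3})$. Then $\En(X)=3$, and $X_\pm=\Theta X$ for $\Theta=\Theta_{\pm\pi/2}$ by \eqref{eq:action}. Integrating Lemma \ref{lem:commute}(a) in $\omega$ and using \eqref{eq:total}, we obtain
\[
\norm{\bs_l(\Theta z_l)-\Theta\bs_l(z_l)}^2\le3\Lambda^{2l}(\varepsilon+C\norm{T}_{\rm op}).
\]
Here $\varepsilon$ is arbitrary. By Lemma \ref{lem:propagate}, both differences $\E\,\NN(X_\pm)-\E\,\NN(X)$ tend to zero.
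\end{proof}

For example, on $d\times d$ matrices the form $T(u,v,w)=d^{-1/2}\operatorname{tr}(uvw^\top)$ is normalized and has $\norm{T}_{\rm op}=d^{-1/2}$. So such networks, given two large Gaussian matrices, cannot tell on average their product from its negative.

To obtain a continuous polynomial we use Clifford multiplication. Let $\Fock=\bigoplus_{j\ge0}\bigwedge^jV$ be the antisymmetric Fock space. It is a separable Hilbert space with orthonormal basis $(e_J)$, indexed by the finite sets $J\subset\N$. For $y\in V$, let $\cl(y)$ be the sum of the operator $\xi\mapsto y\wedge\xi$ and its adjoint. It is symmetric and $\cl(y)^2=\abs{y}^2\mathrm{Id}$, so $\abs{\cl(y)\xi}=\abs{y}\abs{\xi}$. On the Hilbert space $H=V\oplus\Fock\oplus\Fock$, which is isometric to $V$, define
\[
p(y,\xi,\eta)=\langle\cl(y)\xi,\eta\rangle=\langle y\wedge\xi,\eta\rangle+\langle y\wedge\eta,\xi\rangle .
\]

\begin{theorem}\label{thm:cubic}
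No local network, of any depth, approximates the continuous cubic form $p$ on the unit ball better than the zero function:
\[
\inf_{\NN\in\Net(H)}\ \sup_{B_H}\abs{p-\NN}=\sup_{B_H}\abs{p}=3^{-3/2}.
\]
\end{theorem}
\begin{proof}
Let $\Fock_r=\Span\{e_J;\,J\subset\{1,\dots,r\}\}$. It has dimension $2^r$ and is invariant under $\cl(y)$ for $y\in\R^r=\Span\{e_1,\dots,e_r\}$. On $\R^r\times\Fock_r\times\Fock_r$ put
\[
T(u,v,w)=r^{-1/2}\langle\cl(u)v,w\rangle .
\]
This form is normalized, because each $\cl(e_i)$ is orthogonal, and $\norm{T}_{\rm op}=r^{-1/2}$. Here $Q=r^{-1/2}\cl(u)v$. Let $\hat X_\pm$ be obtained from $X_\pm$ by scaling each of its three components to unit length. It takes values in
\[
K_r^\pm=\{(y,\xi,\pm\cl(y)\xi);\ y\in\R^r,\ \xi\in\Fock_r,\ \abs{y}=\abs{\xi}=1\},
\]
and $p=\pm1$ on $K_r^\pm$. The variables $\abs{u}/\sqrt r$ and $\abs{v}/\sqrt{2^r}$ tend to $1$ in $L^2$, so $\E|\hat X_\pm-X_\pm|\to0$ as $r\to\infty$. The networks of Proposition \ref{prop:blind} are $\Lambda^{L+1}$-Lipschitz. Hence
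\begin{equation}\label{eq:blind}
\E\,\NN(\hat X_+)-\E\,\NN(\hat X_-)\to0\qquad(r\to\infty),
\end{equation}
with the same uniformity as in that proposition.

Given $\NN\in\Net(H)$, apply \eqref{eq:blind} to $\NN(\cdot/\sqrt3)$. The points $\hat X_\pm/\sqrt3$ lie in $B_H$, and $p$ takes the values $\pm3^{-3/2}$ there. Therefore $\sup_{B_H}\abs{p-\NN}\ge3^{-3/2}$. On the other hand, $\abs{p}\le\abs{y}\abs{\xi}\abs{\eta}\le3^{-3/2}$ on $B_H$.
\end{proof}

For vector-valued targets, degree two is already too much.

\begin{corollary}
The bounded bilinear map $V\oplus\Fock\to\Fock$, $(y,\xi)\mapsto y\wedge\xi$, is not a uniform limit of local networks on the unit ball.
\end{corollary}
\begin{proof}
Let $\NN:V\oplus\Fock\to\Fock$ be a local network. The function $\langle\NN(y,\xi),\eta\rangle+\langle\NN(y,\eta),\xi\rangle$ is a continuous quadratic form applied to a local network. By Proposition \ref{prop:quadratic} it is a uniform limit on $B_H$ of elements of $\Net(H)$. If $\NN$ could approximate the exterior product arbitrarily well, $p$ would be such a limit too.
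\end{proof}

\begin{corollary}
On every infinite-dimensional normed space $\X$ there is a Lipschitz function $f:\X\to[-1,1]$ such that $\sup_{B_\X}\abs{f-\NN}\ge1$ for all $\NN\in\Net(\X)$.
\end{corollary}
\begin{proof}
The sets $K_r^+$ and $K_r^-$ are at distance at least $1$. Indeed, for unit vectors,
\[
2\le\abs{\cl(y)\xi+\cl(y')\xi'}+\abs{y-y'}+\abs{\xi-\xi'} .
\]
Dvoretzky's theorem \cite{AK} provides linear maps $J_r:\R^r\oplus\Fock_r\oplus\Fock_r\to\X$ with $\abs{h}/2\le\norm{J_rh}_\X\le\abs{h}$. By Riesz's lemma there are points $x_r$ of norm $1/2$ at mutual distance at least $1/4$. The two sets $\bigcup_r(x_r+\frac1{32}J_rK_r^\pm)$ lie in $B_\X$ and are at distance at least $1/64$. So some Lipschitz $f:\X\to[-1,1]$ equals $\pm1$ on them. For fixed $\NN$, the networks $h\mapsto\NN(x_r+J_rh/32)$ have uniformly bounded weights, and \eqref{eq:blind} gives the claim.
\end{proof}

\subsection{The depth hierarchy}

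We first define the separating functions. Identify $V$ with $\bigoplus_n\R^n$, where $n$ runs over the powers of two. Let $U$ be the orthogonal operator which acts on each block $\R^n$ as a Hadamard matrix with entries $\pm n^{-1/2}$. For $a,b\in V$ put, coordinate by coordinate,
\[
a\star b=\tfrac12\left(\abs{a+b}-\abs{a-b}\right).
\]
Let $\theta$ be uniform on $(0,1]$ and let $(\epsilon_n)$ be uniform signs, all independent and defined on a probability space $(\Omega,\mu)$. The formula $\mathcal Ja=\sum_n\epsilon_n\sqrt n\,a_{n,\lceil n\theta\rceil}$ defines a linear isometry $\mathcal J:V\to L^2(\Omega)$. On the Hilbert space $V^{L+1}$ define
\begin{equation}\label{eq:target}
f_L(x,y_1,\dots,y_L)=\int_\Omega\abs{\mathcal Jx_L}\,d\mu,\qquad x_0=x,\quad x_l=U(x_{l-1}\star y_l).
\end{equation}
Since $\abs{t}=t_++(-t)_+$ and $t=t_+-(-t)_+$, this is a ReLU network of depth $L+1$ without biases. In particular it is positively homogeneous. If all its arguments lie in the block $\R^n$, then $f_L=n^{-1/2}\sum_i\abs{(x_L)_i}$.

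\begin{theorem}\label{thm:depth}
For every $L\in\N$, the network $f_L\in\Net_{L+1}(V^{L+1})$ satisfies
\[
\inf_{\NN\in\Net_L(V^{L+1})}\ \sup_{B_{V^{L+1}}}\abs{f_L-\NN}\ \ge\ \frac1{500\,L^{3/2}} .
\]
Consequently, on the unit ball of every infinite-dimensional Hilbert space $H$, the uniform closures of the spaces $\Net_L(H)$ are strictly increasing in $L$.
\end{theorem}

We prepare the proof in a fixed block $\R^n$. Let $x$ be a standard Gaussian vector in $\R^n$ and let $s=(s_1,\dots,s_L)$ be independent of $x$ and uniform on $(\{-1,1\}^n)^L$. Degree and energy now refer to the variables $(x,s)$, and $\nabla$ is the gradient in $x$. Define orthogonal matrices
\[
A_0=\mathrm{Id},\qquad A_l=U\diag(s_l)A_{l-1}.
\]
The vector $w=A_Lx$ is standard Gaussian and independent of $s$. Its coordinates are the hidden ones, and our aim is to show that they have small influence on the neurons of the first $L$ layers. For a function $z(x,s)$ put $z_s(w)=z(A_L^\top w,s)$ and
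\[
\varphi(z)^2=\E_s\max_iI_i(z_s).
\]
Then $\varphi$ is a seminorm and $\varphi(z)\le\norm{z}$.

This seminorm is not Hilbertian, so operator norms do not control it across a linear layer. We will bound it by seminorms which are. A \emph{field} is an $n$-tuple $\xi=(\xi_i)$ of square-integrable functions of $(x,s)$, such as a gradient. Write $D_{l,i}$ for the operator $D_s$ of the sign $(s_l)_i$, and set
\[
M_l^-\xi=U\,(D_{l,i}\xi_i)_i,\qquad M_l^+\xi=U\,(D_{l,i}^*\xi_i)_i .
\]
Both operators are contractions. The first lowers the degree of each homogeneous part by one and the second raises it by one. Moreover
\begin{equation}\label{eq:split}
A_l\xi=(M_l^-+M_l^+)A_{l-1}\xi .
\end{equation}
For $1\le l\le L$ and $K\in\N$ we define
\[
q_{l,K}(z)=\norm{M_l^-\cdots M_1^-\nabla\Pi_Kz}.
\]
This seminorm is non-increasing in $l$ and at most $\sqrt K\norm{z}$. It is given by a linear operator. So for Hilbert space valued functions $q_{l,K}(Wh+b)\le\norm{W}q_{l,K}(h)$, and for a hidden layer $q_{l,K}(h)^2=\int q_{l,K}(h^\omega)^2\,d\mu(\omega)$.

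\begin{lemma}\label{lem:flat}
Let $\xi$ be a polynomial field of degree at most $k$ and let $1\le l\le L$. Then
\begin{align}
\max_j\norm{(M_l^+\xi)_j}&\le\sqrt{(k+1)/n}\,\norm{\xi},\label{eq:flat}\\
\norm{M_l^-A_{l-1}\xi-M_l^-\cdots M_1^-\xi}&\le Cn^{-1/2}\norm{\xi}.\label{eq:pure}
\end{align}
\end{lemma}
\begin{proof}
The polynomial $F=(M_l^+\xi)_j=\sum_iU_{ji}D_{l,i}^*\xi_i$ has degree at most $k+1$. Therefore
\[
\norm{F}^2=\sum_iU_{ji}\,\E\langle\xi_i,D_{l,i}F\rangle\le n^{-1/2}\norm{\xi}\En(F)^{1/2}\le\sqrt{(k+1)/n}\,\norm{\xi}\norm{F},
\]
which is \eqref{eq:flat}.

For $l=1$ the left-hand side of \eqref{eq:pure} vanishes. For $l\ge2$, the operator $D_{l,j}$, applied to all components of a field, commutes with $M_{l-1}^+$. So \eqref{eq:flat} gives
\[
\norm{M_l^-M_{l-1}^+\xi}^2=\sum_j\norm{(M_{l-1}^+D_{l,j}\xi)_j}^2\le\frac{k+1}n\sum_j\norm{D_{l,j}\xi}^2\le\frac{k(k+1)}n\norm{\xi}^2 .
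\]
We apply this to $A_{l-2}\xi$, which has degree at most $k+L$ and the same norm as $\xi$. By \eqref{eq:split}, $M_l^-A_{l-1}\xi$ is then within $Cn^{-1/2}\norm{\xi}$ of $M_l^-M_{l-1}^-A_{l-2}\xi$. Induction on $l$ yields \eqref{eq:pure}.
\end{proof}

The next lemma says that one activation advances the index $l$ by at most one, and that the last index controls the influences.

\begin{lemma}\label{lem:step}
For every $\varepsilon>0$ and $K,c\in\N$ there are $k$ and $C$, independent of $n$, with the following property. For every $\R^c$-valued $z$ of finite energy and every $1$-Lipschitz $\sigma:\R^c\to\R^c$,
\begin{align}
q_{l+1,K}(\sigma(z))^2&\le(\varepsilon+C/n)\En(z)+Cq_{l,k}(z)^2\qquad(1\le l<L),\label{eq:step}\\
\varphi(z)^2&\le(\varepsilon+C/n)\En(z)+Cq_{L,k}(z)^2 .\label{eq:last}
\end{align}
\end{lemma}
\begin{proof}
Assume \eqref{eq:normal} and fix an integer $k\ge8K/\varepsilon$. For a given $l\le L$ put
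\[
\eta=A_l\nabla P,\qquad\delta=q_{l,k}(z)+n^{-1/2}.
\]
The field $\eta$ has degree at most $k+L$ and norm at most $1$. By \eqref{eq:split} it is the sum of $M_l^-A_{l-1}\nabla P$ and $M_l^+A_{l-1}\nabla P$. The first summand has norm at most $C\delta$ by \eqref{eq:pure}. Each component of the second has norm at most $Cn^{-1/2}$ by \eqref{eq:flat}. With \eqref{eq:hyper} this gives
\begin{equation}\label{eq:eta}
\max_j\norm{\eta_j}_4\le C\delta .
\end{equation}

Suppose first that $l<L$. By \eqref{eq:pure},
\[
\norm{M_{l+1}^-\eta}\le q_{l+1,k}(z)+Cn^{-1/2}\le C\delta .
\]
Let $g=\tilde\sigma(P)$. The field $A_l\nabla g$ has components $\tilde\sigma'(P)\eta_j$, where the Jacobian $\tilde\sigma'$ has norm at most $1$ and is $C$-Lipschitz. Since $D_{l+1,j}$ is half a difference, up to sign, we have pointwise
\[
\abs{D_{l+1,j}\left(\tilde\sigma'(P)\eta_j\right)}\le\abs{D_{l+1,j}\eta_j}+C\abs{D_{l+1,j}P}\abs{\eta_j}.
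\]
By \eqref{eq:hyper}, $\sum_j\norm{D_{l+1,j}P}_4^2\le C\En(P)\le C$. Together with \eqref{eq:eta} this yields
\[
\norm{M_{l+1}^-A_l\nabla g}\le\norm{M_{l+1}^-\eta}+C\Big(\sum_j\norm{D_{l+1,j}P}_4^2\norm{\eta_j}_4^2\Big)^{1/2}\le C\delta .
\]
Neither $\Pi_KM_{l+1}^-A_l\nabla g$ nor $\Pi_KM_{l+1}^-\cdots M_1^-\nabla g$ changes if $\nabla g$ is replaced by $\Pi_{K+L}\nabla g$, which has norm at most $1$. By \eqref{eq:pure} they differ by at most $Cn^{-1/2}$. As $M_{l+1}^-\cdots M_1^-\nabla$ lowers all degrees by the same amount,
\[
q_{l+1,K}(g)\le\norm{\Pi_KM_{l+1}^-\cdots M_1^-\nabla g}\le C\delta .
\]
Finally $\norm{\sigma(z)-g}\le2k^{-1/2}$ by \eqref{eq:regular}. Hence $q_{l+1,K}(\sigma(z))\le2\sqrt{K/k}+C\delta$, and squaring gives \eqref{eq:step}.

Now let $l=L$. The gradient of $P_s$ in $w$ is $\eta$, so $I_j(P_s)\le\E_w\abs{\eta_j}^2$. By \eqref{eq:hyper} and \eqref{eq:eta},
\[
\varphi(P)^2\le\E\max_j\abs{\eta_j}^2\le\Big(\sum_j\norm{\eta_j}_4^4\Big)^{1/2}\le C\norm{\eta}\max_j\norm{\eta_j}_4\le C\delta .
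\]
Therefore $\varphi(z)^2\le2/k+C\delta\le\varepsilon+C\delta^2$, with a larger $C$. This gives \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
Put $R=20L$. Let $u,v$ be further independent standard Gaussian vectors in $\R^n$, and let $w'=(u_iv_i)_i$. In the block $\R^n$ consider the two inputs
\[
X=n^{-1/2}(A_L^\top w,Rs_1,\dots,Rs_L),\qquad X'=n^{-1/2}(A_L^\top w',Rs_1,\dots,Rs_L).
\]

\emph{Step 1: networks of depth $L$ do not separate $X$ from $X'$.} Fix $\NN\in\Net_L(V^{L+1})$ and let $z_l=z_l(X)$. Since $A_L^\top w=x$, the input $X$ is linear in $(x,s)$ and $\En(X)=1+LR^2$. By \eqref{eq:total} the energies $\En(z_l)$ are bounded independently of $n$. We claim that
\begin{equation}\label{eq:induction}
\lim_{n\to\infty}q_{l,K}(z_l)=0\qquad\text{for all }K\in\N,\ 1\le l\le L.
\end{equation}
For $l=1$ the field $\nabla z_1$ is constant, so $q_{1,K}(z_1)=0$. Suppose the claim holds for some $l<L$. Integrating \eqref{eq:step} in $\omega$ gives
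\[
\limsup_nq_{l+1,K}(\bs_l(z_l))^2\le\varepsilon\sup_n\En(z_l)
\]
for every $\varepsilon>0$. As $z_{l+1}=W_{l+1}\bs_l(z_l)+b_{l+1}$, the claim holds for $l+1$.

Since $q_{L,k}\le q_{l,k}$, we deduce in the same way from \eqref{eq:last} and \eqref{eq:induction} that
\begin{equation}\label{eq:influences}
\lim_{n\to\infty}\int_{\Omega_l}\varphi(z_l^\omega)^2\,d\mu_l(\omega)=0,\qquad1\le l\le L.
\end{equation}

Let $\Theta$ be the operator $\Theta_{\pi/2}$ of the form $\sum_iu_iv_iw_i$, acting on functions of $(u,v,w)$ for each fixed $s$. By \eqref{eq:action}, $\Theta X=X'$. Apply Lemma \ref{lem:commute}(b) for each $s$ and $\omega$. Since $A_L$ is orthogonal, $\E_s\En(z_s)=\norm{\nabla z}^2\le\En(z)$ for every $z$. Averaging in $s$ and integrating in $\omega$, we get
\[
\norm{\bs_l(\Theta z_l)-\Theta\bs_l(z_l)}^2\le\varepsilon\En(z_l)+C\int_{\Omega_l}\varphi(z_l^\omega)^2\,d\mu_l(\omega).
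\]
As $\varepsilon$ is arbitrary, \eqref{eq:influences} and Lemma \ref{lem:propagate} show that
\begin{equation}\label{eq:fooled}
\lim_{n\to\infty}\left(\E\,\NN(X)-\E\,\NN(X')\right)=0 .
\end{equation}

\emph{Step 2: $f_L$ separates them.} Let $\zeta$ stand for $w$ or $w'$, and put $a_l=A_lA_L^\top\zeta$. Then $a_l=U\diag(s_l)a_{l-1}$ and $a_L=\zeta$. Let $\chi$ truncate each coordinate to $[-R,R]$. We have $a\star(Rs_l)=\diag(s_l)\chi(a)$. So the recursion \eqref{eq:target}, at the input $(a_0,Rs_1,\dots,Rs_L)$, reads $x_l=U\diag(s_l)\chi(x_{l-1})$. Since $\chi$ is $1$-Lipschitz,
\[
\abs{x_L-\zeta}\le\sum_{l=0}^{L-1}\abs{\chi(a_l)-a_l}.
\]
The coordinates of $\zeta$ are independent and centred, with variance $1$ and fourth moment at most $9$. Given $s$, each coordinate of $a_l$ is a combination of them with a unit vector of coefficients, so its fourth moment is also at most $9$. From $(\abs{t}-R)_+\le t^2/(4R)$ we obtain
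\[
n^{-1/2}\norm{x_L-\zeta}\le\frac{3L}{4R}=\frac3{80}.
\]
By homogeneity, the value of $f_L$ at $X$, respectively $X'$, is $n^{-1}\sum_i\abs{(x_L)_i}$. Its mean is thus within $3/80$ of $\E\abs{\zeta_1}$. Hence, for every $n$,
\begin{equation}\label{eq:gap}
\E f_L(X)-\E f_L(X')\ge\sqrt{\frac2\pi}-\frac2\pi-\frac3{40}>0.086 .
\end{equation}

\emph{Step 3: conclusion.} Let $\NN\in\Net_L(V^{L+1})$ approximate $f_L$ within $\delta$ on the unit ball. Put $\rho=21L^{3/2}$ and $\NN_\rho=\rho\,\NN(\cdot/\rho)$. By homogeneity $\abs{f_L-\NN_\rho}\le\rho\delta$ on the ball of radius $\rho$. So for all $h$,
\[
\abs{f_L(h)-\NN_\rho(h)}\le\rho\delta+\operatorname{Lip}(f_L-\NN)\,(\abs{h}-\rho)_+ .
\]
Both $\abs{X}^2$ and $\abs{X'}^2$ converge in $L^1$ to $1+400L^3<\rho^2$, so the mean of the last term tends to zero at $X$ and at $X'$. Combining \eqref{eq:gap} with \eqref{eq:fooled} for $\NN_\rho$ gives $2\rho\delta\ge0.086$. Thus $\delta>1/(500L^{3/2})$.

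For the last assertion, identify $V^{L+1}$ with a closed subspace of $H$ and compose $f_L$ with the orthogonal projection onto it.
\end{proof}

\begin{remark}\label{rmk:finite}
The proof uses only the depth of $\NN$, its number of channels and the norms of its weights. It therefore has a finite-dimensional reading. On the block $(\R^n)^{L+1}$, $f_L$ is a ReLU network of depth $L+1$ and width $O(Ln)$, with spectral norms bounded independently of $n$. Suppose that networks of depth $L$, with a bounded number of channels, approximate it within $1/(500L^{3/2})$ on the unit ball. Then the largest spectral norm of their weights tends to infinity with $n$, whatever their widths and their $1$-Lipschitz activations.
\end{remark}

\section{On the necessity of the locality condition}\label{sec:nonlocal}

The architecture \eqref{eq:neuron} allows activations which act on the whole hidden vector at once. On compact sets this freedom is not needed for universality. On the ball it removes both obstructions of Section \ref{sec:main}. The activation below is built for the purpose, in the spirit of Maiorov and Pinkus \cite{MP}, and is not meant for computation.

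\begin{proposition}\label{prop:nonlocal}
There is a Lipschitz map $\sigma:V\to V$, with bounded range and the separating property, such that every uniformly continuous function on $B_V$ is a uniform limit of single neurons \eqref{eq:neuron}.
\end{proposition}
\begin{proof}
Uniformly continuous functions on $B_V$ are uniform limits of Lipschitz functions. Since $\phi$ can be rescaled, it suffices to approximate the set $\mathcal F$ of $1$-Lipschitz functions $B_V\to[-1,1]$.

Fix $m\in\N$. By the Arzel\`a--Ascoli theorem there are finite partitions $\mathcal C_{m,j}$ of $\mathcal F$, $j\ge0$, each refining the previous one, such that two functions in the same class of $\mathcal C_{m,j}$ differ by at most $1/m$ on $B_V\cap\Span\{e_1,\dots,e_j\}$. Choose an orthonormal family in $V$ indexed by the countably many triples $(m,j,\text{class})$. Write $e_{m,j,f}$ for the vector attached to the class of $f$, and define affine isometries
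\[
J_{m,f}\,x=e_{m,0,f}+\sum_{j\ge1}x_j\,e_{m,j,f}.
\]

We claim that for all $x,x'\in B_V$, $f,f'\in\mathcal F$ and $m,m'\in\N$,
\begin{equation}\label{eq:tree}
f(x)-f'(x')\le2\abs{J_{m,f}\,x-J_{m',f'}\,x'}+1/m .
\end{equation}
If $e_{m,0,f}\ne e_{m',0,f'}$, the distance on the right is at least $\sqrt2$ and there is nothing to prove. Otherwise $m=m'$. Let $j\le\infty$ be the last level at which $f$ and $f'$ share a class, and let $\pi$ be the projection onto the first $j$ coordinates. Then
\[
f(x)-f'(x')\le\abs{x-\pi x}+\abs{\pi x-\pi x'}+\abs{\pi x'-x'}+1/m .
\]
The squares of these three distances add up to $\abs{J_{m,f}\,x-J_{m,f'}\,x'}^2$. This proves \eqref{eq:tree}.

As in McShane's extension formula, put
\[
g(z)=\inf_{m',f',x'}\left(f'(x')+2\abs{z-J_{m',f'}\,x'}\right),\qquad z\in V.
\]
The function $g$ is $2$-Lipschitz, $g\ge-1$, and by \eqref{eq:tree}
\[
f(x)-1/m\le g(J_{m,f}\,x)\le f(x),\qquad x\in B_V.
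\]
Let $\kappa(z)=\min\{\abs{z},(3-\abs{z})_+\}$ and $\bar g=\max\{-\kappa,\min\{g,\kappa\}\}$. Then $\bar g$ is Lipschitz and bounded, and it vanishes at $0$ and for $\abs{z}\ge3$. It agrees with $g$ at the points $J_{m,f}\,x$, whose norms lie in $[1,\sqrt2]$. Define
\[
\sigma(z)=\bar g(z)\,e_1+\min\{1,(z_1)_+\}\,e_2 .
\]
This map is Lipschitz with bounded range. It has the separating property of Subsection \ref{subsec:sep} with $\psi(z)=z_1$, $u_+=e_2$ and $u_0=u_-=0$. The neuron $x\mapsto\langle e_1,\sigma(J_{m,f}\,x)\rangle$ is within $1/m$ of $f$ on $B_V$.
\end{proof}

\end{document}
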